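# From Aristotle Back to Plato: Shared Neighborhoods Force Shared Geometry in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Most evidence that different models learn one representation comes from the overlap of their nearest-neighbor sets, and it is disputed whether this overlap says anything about global geometry. We settle the question for sub-Gaussian representations of large effective dimension, with no assumption on how the two models are related. Their pairwise similarities are asymptotically independent Gaussian pairs given a latent kernel. Consequently, in the absence of ties, convergence under any nonconstant ordinal criterion on a fixed number of inputs is equivalent to convergence of centered kernel alignment (CKA) to one. When the similarities of each model have Gaussian kurtosis, one probability measure on $[-1,1]$ governs neighbor overlap across scales. This law gives the exponent of its decay with the evaluation size and the exact set of overlaps compatible with a given CKA. For features uniform on spheres of dimension $d$, an overlap of $\delta$ at any fine but subexponential scale forces global agreement on a fraction $\delta$ of the data. An overlap tending to one forces global agreement on all the data if and only if the number of inputs per neighbor is at most exponential in $d$. The main tool is a new Gaussian mixture theorem for inner products of arbitrary sub-Gaussian vectors.

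## 1 Introduction

The Platonic hypothesis of Huh et al. (2024) says that capable models approach a common geometry. Its evidence is the mutual $k$-nearest-neighbor overlap (mKNN). The Aristotelian hypothesis of Gröger et al. (2026) accepts that neighborhoods converge and denies that global geometry needs to. Koepke et al. (2026) observe that mKNN falls on larger evaluation sets, and You et al. (2026) locate the convergence in spanning trees. Shi et al. (2026) arrange the criteria of these studies in a lattice, with neighbor sets and spanning trees low and CKA high. They leave global convergence open, and their main open problem on measurement is a law connecting different scales.

These hypotheses have different limits only if two models can pass a low criterion and fail a high one. Shi et al. construct such pairs by bending all distances with an increasing function. Yet on their 136 pretrained pairs, such a function explains almost nothing beyond an affine map. We therefore ask *whether high-dimensional models can share their neighborhoods without sharing their geometry*.

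> **Main result.** *For centered sub-Gaussian representations of large effective dimension and without ties, Aristotelian convergence is Platonic convergence. This holds however the two representations are coupled.*

We prove the following.

1. Given a latent kernel, the similarities of two such models are asymptotically independent centered Gaussian pairs (Theorems 1 and 2).
2. The ordinal part of the lattice collapses. Convergence of neighbor sets, of spanning trees, or of a single triplet comparison is equivalent to $\mathrm{CKA}\to1$ (Theorem 3). None of the three hypotheses can be dropped (Proposition 1).
3. Under a fourth-moment condition on each model, one measure $\nu$ links all scales. At fine scales, mKNN can reach $1/2$ while CKA is zero, and it can go no higher (Theorem 4).
4. Overlap that persists at fine scales comes from a part of the data on which the global geometries agree (Theorem 5).
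5. For features uniform on spheres, neighbor agreement forces global agreement up to evaluation sizes exponential in the dimension, and not beyond (Theorem 6).

Appendix A discusses earlier work, and Appendices B and C contain the proofs.

## 2 Model Pairs and Their Scores

**Setting and Notation.** A *model pair* is a random vector $(X,Y)\in\mathbb R^{d_A}\times\mathbb R^{d_B}$, the features that models A and B assign to one random evaluation sample. Both features have unit length and mean zero. Their covariances are $C_A$ and $C_B$, and $C_{AB}=\mathbb E XY^\top$. For independent copies $(X_i,Y_i)$, the normalized similarities
$$U_{ij}=\frac{\langle X_i,X_j\rangle}{\|C_A\|_F},\qquad V_{ij}=\frac{\langle Y_i,Y_j\rangle}{\|C_B\|_F}$$
have mean zero and variance one, and they order pairs in reverse of their distances. We use the population value of linear CKA,
$$\mathrm{CKA}=\frac{\|C_{AB}\|_F^2}{\|C_A\|_F\|C_B\|_F}=\mathbb E\,U_{12}V_{12}\in[0,1].$$
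Since $\mathbb E(U_{12}-V_{12})^2=2(1-\mathrm{CKA})$, convergence of CKA to one means that the similarities agree up to one scale factor.

Among $m$ samples, let $\mathcal N_A$ and $\mathcal N_B$ be the sets of the $k$ nearest neighbors of sample 1, where $1\le k\le m-2$ and ties are broken by index. The expected mKNN is $s_{k,m}=\mathbb E|\mathcal N_A\cap\mathcal N_B|/k$, and its *scale* is $p=k/(m-1)$.

**Assumptions.** Limits are taken along a sequence of model pairs, whose index we suppress. We use the following conditions, each imposed on both models.

- **(A1) Sub-Gaussian features.** $\mathbb E e^{\langle v,X\rangle}\le e^{\kappa^2v^\top C_Av/2}$ for all $v$, with $\kappa$ fixed.
- **(A2) Large effective dimension.** $\|C_A\|_F^2/\|C_A\|_{\rm op}^2\to\infty$.
- **(A3) No ties.** $\lim_{\eta\to0}\limsup\mathbb P(|U_{12}|\le\eta)=0$.

A sequence is *homogeneous* if (A1) and (A2) hold and $\mathbb EU_{12}^4,\ \mathbb EV_{12}^4\to3$. We show below that this implies (A3). Features uniform on spheres of growing dimension are homogeneous with $\kappa=1$.

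Every condition concerns one model at a time. The dimensions and spectra may differ, and $Y$ may be any measurable or randomized function of $X$.

## 3 What Determines the Similarities of Two Models

### 3.1 Inner Products of Sub-Gaussian Vectors Are Gaussian Mixtures

The joint vector $(X,Y)$ need not have independent coordinates, a density, or any concentration of quadratic forms. It does inherit sub-Gaussian tails from its two halves, and this turns out to be enough.

Write $W\preceq_{\rm cx}G$ if $\mathbb E\varphi(W)\le\mathbb E\varphi(G)$ for every convex $\varphi$. By van Handel (2025), a fixed multiple of every centered sub-Gaussian vector is dominated in this sense by a standard Gaussian vector $G$.

**Theorem 1 (Gaussian Mixture Theorem).** *Let $W\in\mathbb R^N$ satisfy $2W\preceq_{\rm cx}G$, and let $W'$ be an independent copy. There is a measurable map $\Sigma$ from $\mathbb R^N$ to a finite set of matrices $0\preceq\Sigma\preceq I$ with the following property. For every symmetric matrix $M$ and all measurable complex functions with $|f|,|g|\le1$,*
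$$\Big|\mathbb E f(W)g(W')\Big[e^{iW^\top MW'}-e^{-\frac12\operatorname{tr}(M\Sigma(W)M\Sigma(W'))}\Big]\Big|\le C\,e^{2\|M\|_F^2}\,\|M\|_{\rm op},$$
*where $C$ is a universal constant.*

Each point thus carries a local covariance $\Sigma(W)$, and one choice of $\Sigma$ serves all bilinear forms. The proof adds a martingale to $W$ so that the sum is exactly Gaussian, and then removes the martingale through its exponential.

### 3.2 The Similarity Array Is Gaussian Given a Latent Kernel

The weights $f$ and $g$ let us apply Theorem 1 to one pair of samples at a time.

**Theorem 2 (Structure of the Similarities).** *Assume (A1) and (A2). Each model pair has a symmetric kernel $R$ on samples with values in the positive semidefinite $2\times2$ matrices. Its off-diagonal entry has the form $R^{AB}(w,w')=\langle h(w),h(w')\rangle$, and both $R$ and $|h|$ are bounded in terms of $\kappa$.*

*Let $R_{ij}$ be its value at samples $i$ and $j$. Given the samples, let $(U^*_{ij},V^*_{ij})$, $i<j$, be independent with laws $N(0,R_{ij})$. For fixed $m$ and every bounded continuous or polynomial $F$,*
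$$\mathbb EF\big((U_{ij},V_{ij})_{i<j\le m}\big)-\mathbb EF\big((U^*_{ij},V^*_{ij})_{i<j\le m}\big)\to0.$$
*The same holds after each sample is conditioned on an event whose probability stays bounded away from zero.*

Since $R$ is bounded, every sequence has a subsequence along which $(R_{ij})_{i<j\le m}$ converges in law for all $m$. We call such a sequence *convergent*. The limit array $(R_{ij})$ is exchangeable, and $R_{12}$ is independent of $R_{34}$. The similarities converge, with all moments, to pairs that are independent $N(0,R_{ij})$ given this array. We keep the same letters for the limits.

In the limit, $\mathbb EU_{12}^2=\mathbb ER^{AA}_{12}=1$ and $\mathbb EU_{12}^4=3\,\mathbb E(R^{AA}_{12})^2$. Homogeneity therefore means that $R^{AA}=R^{BB}=1$, which gives (A3). In this case $\rho_{ij}=R^{AB}_{ij}$ is a correlation. We call its law $\nu$ the *scale measure*.

It follows that $\mathbb E[V_{12}\mid U_{12}]=U_{12}\int\rho\,d\nu$ in the limit. For homogeneous models, a nonlinear link between the two sets of distances explains nothing.

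## 4 What Neighbor Agreement Implies

### 4.1 The Ordinal Part of the Lattice Collapses

An *ordinal observable* on $m$ samples is a function $T$ of the order of their $\binom m2$ distances. Neighbor sets, rankings, single-linkage dendrograms and minimum spanning trees are examples. Write $T_A$ and $T_B$ for its values under the two models.

**Theorem 3 (Collapse of the Lattice).** *Assume (A1)–(A3). For every fixed $m\ge3$ and every nonconstant ordinal observable $T$,*
$$\mathbb P(T_A=T_B)\to1\quad\Longleftrightarrow\quad\mathrm{CKA}\to1.$$
*In particular, the following are equivalent: $s_{k,m}\to1$ for one choice of $(k,m)$; $s_{k,m}\to1$ for every fixed choice; the expected spanning-tree overlap tends to one; $\mathrm{CKA}\to1$.*

The limiting forms of the hypotheses of Huh et al., Gröger et al. and You et al. thus coincide in this class. The next result shows where they can differ.

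**Proposition 1 (Each Hypothesis Is Needed).** *For each of (A1)–(A3), some sequence satisfies the other two conditions, has $s_{k,m}\to1$ for all fixed $k$ and $m$, and has CKA bounded away from one.*

### 4.2 One Measure Links Neighbor Overlap across Scales

Measured overlaps are far from one, so we next describe all their values. Let $\bar\Phi$ be the standard normal tail and let $\bar\Phi(t_p)=p$. For a standard Gaussian pair with correlation $\rho$, put
$$g_p(\rho)=\mathbb P_\rho(U>t_p,\ V>t_p)/p,\qquad\bar s(p)=\int g_p(\rho)\,d\nu(\rho).$$

**Theorem 4 (Scale Law).** *Along a convergent homogeneous sequence, CKA tends to $c=\int\rho\,d\nu$, and each $s_{k,m}$ has a limit $s^\infty_{k,m}$. With $p=k/(m-1)$:*

1. *$|s^\infty_{k,m}-\bar s(p)|\le k^{-1/2}$. The function $\bar s$ is nondecreasing, and $\bar s(p)\to\nu(\{1\})$ as $p\to0$.*
2. *Let $\rho_*=\max\operatorname{supp}\nu$. At fixed $k$, as $m\to\infty$,*
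$$s^\infty_{k,m}=m^{-(1-\rho_*)/(1+\rho_*)+o(1)}.$$
3. *For $p\le1/3$,*
$$g_p(c)\le\bar s(p)\le\frac{1+c}2.$$
*Every point of this region with $0\le c\le1$ is attained by features uniform on spheres.*
4. *For $k\le m/4$, we have $c\ge2s^\infty_{k,m}-1-(4/p)\,e^{-(m-2)/72}$.*

CKA is the mean of $\nu$, whereas overlap at fine scales is governed by its upper end. Neither score determines the other, and part 3 gives their exact joint range. Under the protocol $k=10$, $m=1024$ of Huh et al., part 4 gives $c\ge2s^\infty_{k,m}-1-0.0003$.

### 4.3 Partial Overlap Forces Global Agreement on Part of the Data

An overlap below $1/2$ is compatible with zero CKA on the whole population. It still has a global explanation. For an event $E$ of one sample, let $\mathrm{CKA}(E)$ be the CKA of $(X,Y)$ conditioned on $E$ and recentered.

**Theorem 5 (Inverse Theorem).** *Consider a convergent homogeneous sequence. Let $0<\rho_0\le1$ and suppose that $\delta=\nu([\rho_0,1])$ is positive. Then there are events $E$ with*
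$$\liminf\mathbb P(E)\ge\delta,\qquad\liminf\mathrm{CKA}(E)\ge\rho_0^2.$$
*Moreover, $\delta\ge\bar s(p)-g_p(\rho_0)$ for every $p$.*

Take $\rho_0=1$ and use part 1 of Theorem 4. If the overlap levels off at $\delta$ as the scale shrinks, the two geometries coincide on at least a fraction $\delta$ of the data.

### 4.4 The Implication Ends at Exponential Evaluation Size

So far the dimension has grown before $m$. We now let $k$ and $m$ vary along the sequence, which allows evaluation sets far larger than the dimension. We take features uniform on spheres, the idealized marginal law of contrastive encoders (Wang and Isola, 2020). Their coupling remains arbitrary.

**Theorem 6 (Sharp Threshold).** *Let $X$ and $Y$ be uniform on their unit spheres, with $d_A\ge d_B=d\to\infty$. Suppose that $L=\log((m-1)/k)\to\infty$, and put $\chi_a=(1-e^{-2L/d_a})^{1/2}$ for $a\in\{A,B\}$.*

1. *Let $L=o(d)$ along a convergent sequence, and let $J$ be a uniformly random element of $\mathcal N_A$. Then $V_{1J}/U_{1J}$ converges in law to $\nu$. If $s_{k,m}\to\delta>0$, there are events $E$ with $\liminf\mathbb P(E)\ge\delta$ and $\mathrm{CKA}(E)\to1$.*
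2. *If $L=O(d)$, then*
$$(1-\chi_B)(1-\mathrm{CKA})\le2(1-s_{k,m})+o(1).$$
*In particular, $s_{k,m}\to1$ implies $\mathrm{CKA}\to1$.*
3. *If $L/d\to\infty$, there are pairs with $d_A=d_B$, $s_{k,m}\to1$ and $\mathrm{CKA}=1/d$.*

Part 1 is a law of the kind sought by Shi et al. The ratio of the two similarities of a neighbor has one and the same distribution at all fine subexponential scales.

In part 2, global agreement means agreement up to an orthogonal map. The singular values of $C_{AB}$ are at most $(d_Ad_B)^{-1/2}$, so their sum is at least CKA. Hence some linear isometry $O$ satisfies $\mathbb E|X-OY|^2\le2(1-\mathrm{CKA})$.

## 5 Potential Applications

The readings below assume our hypotheses, which we have not verified on pretrained models.

**Interpreting a Score.** Huh et al. ask whether their overlap of $0.16$ indicates strong or weak alignment. At $p=0.01$, the value $\bar s(p)=0.16$ is compatible with exactly the CKA values from zero to about $0.56$. The contrast reported by Gröger et al., with rising mKNN and flat CKA, is likewise possible. It has to end when the overlap reaches $(1+c)/2$.

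**Extrapolating in the Evaluation Size.** At $k=10$ and $m=1024$, Shi et al. report median overlaps of $0.043$ for vision–language pairs and $0.189$ for vision pairs. Fitting $g_p(\rho)$ to these values gives $\rho\approx0.25$ and $\rho\approx0.6$. Part 2 of Theorem 4 then gives exponents near $-0.6$ and $-0.25$, and their measured slopes are $-0.57$ and $-0.21$. This is an illustration and not a test.

**Searching for Aligned Subpopulations.** When overlap decays more slowly than CKA alone predicts, Theorem 5 suggests looking for subsets of the data with a larger CKA.

## Appendix A Related Work

**Relations between Alignment Scores.** The crossing law of Shi et al. (2026) expresses mKNN through the joint law of the distances in the two models, and places no restriction on that law. We determine its form. Bangachev et al. (2026) explain shared neighborhoods by a model of shared sparse features. Soares et al. (2026) relate triplet agreement to neighbor agreement at all $k$, and Cloos et al. (2025) explore joint ranges of scores numerically.

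**Ordinal Embedding.** In fixed dimension, ordinal data on dense samples can determine geometry (Kleindessner and von Luxburg, 2014; Terada and von Luxburg, 2014; Arias-Castro, 2017; Coda and Arias-Castro, 2026). Those results require both configurations to share a dimension and the comparisons to be preserved. Ours concern sparse samples and unrelated dimensions, and Theorems 5 and 6 allow most neighbors to be lost. They are analogous to the small-acceptance inverse theorems of property testing.

**Gaussian Limits of Inner Products.** Projections along uniformly random directions are close to Gaussian mixtures (Diaconis and Freedman, 1984; Dümbgen and Zerial, 2011). Jiang et al. (2020) and Liu (2026) study inner products of log-concave vectors. In Theorem 1 neither vector is rotation invariant or log-concave, and a mixture is unavoidable. Mixtures of Gaussian pairs over the correlation arise classically from diagonal Hermite expansions (Sarmanov and Bratoeva, 1967). The exponent in Theorem 4 for a single correlation is also classical (Ledford and Tawn, 1996).

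**Tools.** We rely on the comparison theorem of van Handel (2025), which strengthens a theorem of Talagrand, and on the coupling of Hua et al. (2026). The stochastic integral in Step 1 below is the one used by Song (2026). Chen and Sanz-Alonso (2026) use the same coupling to bound polynomial moments, whereas we derive a limit law from it. The telescoping and partition arguments come from the theory of dense graphs (Frieze and Kannan, 1999; Lovász and Szegedy, 2006).

## Appendix B Proofs for Section 3

We use three known results.

- **(F1)** (van Handel, 2025, Theorem 1.1.) There is a universal $c_0$ such that every centered $Z$ with $\mathbb P(|\langle v,Z\rangle|>x)\le2e^{-x^2/2}$ for all unit $v$ and $x\ge0$ satisfies $Z\preceq_{\rm cx}c_0G$.
- **(F2)** (Hua et al., 2026, Proposition 3.3.) Let $W$ be centered and finitely supported, with $W\preceq_{\rm cx}(1-\varepsilon)G$ for some $\varepsilon\in(0,1)$. Then there is a coupling with $\mathbb E[G\mid W]=W$ in which each conditional law of $G$ has a smooth log-concave density with respect to the standard Gaussian measure.
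- **(F3)** (Caffarelli, 2000.) Each such law is the image of the standard Gaussian measure under a 1-Lipschitz map.

Convex domination gives $\mathbb EW=0$ and $\operatorname{Cov}W\preceq I$. It also applies, one argument at a time, to separately convex functions of independent copies.

### B.1 Proof of Theorem 1

Put $a=\|M\|_F$ and $\epsilon=\|M\|_{\rm op}$. We may assume that $\epsilon e^{2a^2}\le1/8$, since the left side is at most 2. Then $\epsilon\le1/8$ and $\epsilon a\le1/8$.

**Step 0: finite support.** Choose a finite partition of $\mathbb R^N$ such that the conditional mean $W^\circ$ of $W$ satisfies $\mathbb E|W-W^\circ|^2\le1$. Then $2W^\circ\preceq_{\rm cx}G$. Replacing $W,W'$ by $W^\circ,W'^\circ$ changes $W^\top MW'$ by at most $2\epsilon$ in $L^2$. After this replacement, $f$ and $g$ can be replaced by their conditional means given $W^\circ$ and $W'^\circ$. The partition does not depend on $M$, so we may assume that $W$ has finite support.

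**Step 1: the local covariance.** By (F2) and (F3), we can write $G=\Psi_W(\mathsf B_1)$. Here $\mathsf B$ is a Brownian motion independent of $W$, each $\Psi_w$ is 1-Lipschitz, and $\mathbb E[G\mid W]=W$. With the heat semigroup $H_t$, Itô's formula gives
$$G_t:=\mathbb E[G\mid W,(\mathsf B_u)_{u\le t}]=W+\int_0^t\Gamma_u\,d\mathsf B_u,\qquad\Gamma_u=\nabla(H_{1-u}\Psi_W)(\mathsf B_u),$$
and $\|\Gamma_u\|_{\rm op}\le1$. Define
$$Q_t=\int_0^t\Gamma_u\Gamma_u^\top du,\qquad S=I-Q_1,\qquad\Sigma(W)=\mathbb E[S\mid W].$$
Both $S$ and $\Sigma(W)$ lie between $0$ and $I$.

**Step 2: quadratic forms.** For symmetric $\Theta$, Itô's formula gives
$$\zeta:=W^\top\Theta W-\operatorname{tr}(\Theta S)=(G^\top\Theta G-\operatorname{tr}\Theta)-2\int_0^1G_t^\top\Theta\Gamma_t\,d\mathsf B_t.$$
The first term on the right has $L^2$ norm $\sqrt2\|\Theta\|_F$. The second has norm at most $2\|\Theta\|_F$, because $\mathbb E|\Theta G_t|^2\le\mathbb E|\Theta G|^2$. The projections $\mathbb E[\zeta\mid W]$ and $\zeta-\mathbb E[\zeta\mid W]$ therefore satisfy
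$$\|W^\top\Theta W-\operatorname{tr}(\Theta\Sigma(W))\|_2\le4\|\Theta\|_F,\qquad\|\operatorname{tr}(\Theta(\Sigma(W)-S))\|_2\le4\|\Theta\|_F.\tag{1}$$

**Step 3: removing the martingale.** For fixed $\theta$, the process $\exp(i\langle\theta,G_t\rangle+\frac12\theta^\top Q_t\theta)$ is a bounded martingale. Hence
$$e^{i\langle\theta,W\rangle}=\mathbb E\big[Z_\theta\,e^{-\theta^\top S\theta/2}\mid W\big],\qquad Z_\theta=e^{i\langle\theta,G\rangle+|\theta|^2/2}.\tag{2}$$
Take $\theta=MW'$, with $W'$ independent of $(W,\mathsf B)$. By convex domination and $\epsilon\le1/8$,
$$\mathbb E|Z_\theta|^2\le\mathbb Ee^{|MG|^2}=\det(I-2M^2)^{-1/2}\le e^{2a^2}.$$

Put $\tilde r=\operatorname{tr}(MSM\Sigma(W'))$ and $r=\operatorname{tr}(M\Sigma(W)M\Sigma(W'))$. These quantities and $\theta^\top S\theta$ are nonnegative. Apply the first bound of (1) to $W'$ with $\Theta=MSM$, and the second bound with $\Theta=M\Sigma(W')M$. Both matrices have Frobenius norm at most $\epsilon a$, so
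$$\|\theta^\top S\theta-\tilde r\|_2\le4\epsilon a,\qquad\|\tilde r-r\|_2\le4\epsilon a.$$
The function $e^{-x/2}$ is $\frac12$-Lipschitz on $[0,\infty)$. By (2) and Cauchy–Schwarz,
$$\big|\mathbb Efg\,(e^{iW^\top MW'}-e^{-r/2})\big|\le2\epsilon a(e^{a^2}+1)+\big|\mathbb Efg\,(Z_\theta-1)e^{-\tilde r/2}\big|.\tag{3}$$

**Step 4: an operator bound.** Let $D$ be the integral operator with kernel $Z_{MW'}-1$, from $L^2$ of the law of $W'$ to $L^2$ of the law of $(W,\mathsf B)$. Since $G$ is standard Gaussian, $D^*D$ has kernel $e^x-1$, where $x=\langle MW',MW''\rangle$ for independent copies $W',W''$.

The kernel $x$ has operator norm $\|\operatorname{Cov}(MW')\|_{\rm op}\le\epsilon^2$. For the remainder, let $\lambda=1/(2\epsilon a)\ge4$. Convex domination gives
$$\mathbb Ee^{\pm\lambda x}\le\det(I-\lambda^2M^4)^{-1/2}\le e^{1/4}.$$
Since $|e^x-1-x|\le x^2e^{|x|}\le C\lambda^{-2}e^{\lambda|x|/2}$, the remainder has Hilbert–Schmidt norm at most $C\epsilon^2a^2$. Thus $\|D\|\le C\epsilon(1+a)$.

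**Step 5: conclusion.** Write $M=|M|^{1/2}O|M|^{1/2}$ with $O$ symmetric and orthogonal. Then $\tilde r=\langle u,v\rangle_F$, where
$$u=|M|^{1/2}S|M|^{1/2},\qquad v=O|M|^{1/2}\Sigma(W')|M|^{1/2}O.$$
Both have Frobenius norm at most $a$. The matrix $u$ depends only on $(W,\mathsf B)$, and $v$ only on $W'$. Expand
$$e^{-\tilde r/2}=\sum_{j\ge0}\frac{(-1/2)^j}{j!}\langle u^{\otimes j},v^{\otimes j}\rangle.$$
Applying the bound on $D$ to each coordinate and then Cauchy–Schwarz gives
$$|\mathbb Efg\,(Z_\theta-1)\langle u^{\otimes j},v^{\otimes j}\rangle|\le\|D\|a^{2j}.$$
The last term of (3) is therefore at most $\|D\|e^{a^2/2}$, which proves the theorem. ∎

### B.2 Proof of Theorem 2

Restrict each feature to the range of its covariance, and let $\tilde X=C_A^{-1/2}X$ and $\tilde Y=C_B^{-1/2}Y$. By (A1) and Cauchy–Schwarz,
$$\mathbb Ee^{\langle u,\tilde X\rangle+\langle v,\tilde Y\rangle}\le e^{\kappa^2(|u|^2+|v|^2)}$$
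for any coupling. By (F1), the vector $W=(\tilde X,\tilde Y)/b$ with $b=2\sqrt2c_0\kappa$ satisfies $2W\preceq_{\rm cx}G$.

We have $U_{ij}=W_i^\top M_AW_j$ and $V_{ij}=W_i^\top M_BW_j$, where
$$M_A=b^2\operatorname{diag}(C_A,0)/\|C_A\|_F,\qquad M_B=b^2\operatorname{diag}(0,C_B)/\|C_B\|_F.$$
Their Frobenius norms equal $b^2$, and their operator norms tend to zero by (A2). For $a,a'\in\{A,B\}$, define
$$R^{aa'}(w,w')=\operatorname{tr}\big(M_a\Sigma(w)M_{a'}\Sigma(w')\big),\qquad h(w)=M_A^{1/2}\Sigma(w)M_B^{1/2}.$$
The matrix $R(w,w')$ is the Gram matrix of the two matrices $\Sigma(w)^{1/2}M_a\Sigma(w')^{1/2}$. It is therefore positive semidefinite, symmetric in $(w,w')$, and bounded entrywise by $b^4$. Moreover $R^{AB}=\langle h(w),h(w')\rangle_F$, and Hölder's inequality for Schatten norms gives $\|h\|_F\le b^2$.

Fix frequencies $(x_{ij},y_{ij})$ and events $E_i$. In
$$\mathbb E\prod_i\mathbf 1_{E_i}(W_i)\prod_{i<j}e^{i(x_{ij}U_{ij}+y_{ij}V_{ij})},$$
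replace the factors of the second product, one at a time, by the conditional characteristic functions of $(U^*_{ij},V^*_{ij})$. When the factor of $\{i,j\}$ is replaced, condition on all other samples. The remaining factors then have the form $f(W_i)g(W_j)$ with $|f|,|g|\le1$. Theorem 1 with $M=x_{ij}M_A+y_{ij}M_B$ shows that each replacement costs $o(1)$.

Both arrays have bounded moments of every order, by convex domination and the bound on $R$. This remains true under the stated conditioning. Lévy's continuity theorem along subsequences and uniform integrability finish the proof. ∎

## Appendix C Proofs for Section 4

### C.1 Proof of Theorem 3

It suffices to treat convergent sequences. By (A3), the limit array has $R^{AA}_e,R^{BB}_e>0$ almost surely for each edge $e=\{i,j\}$. Ties then have probability zero in the limit, so $\mathbb P(T_A=T_B)$ converges to its value for the limit array. If $\mathrm{CKA}\to1$, then $U_e=V_e$ in the limit, which proves one direction.

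Conversely, suppose that $T(U)=T(V)$ almost surely in the limit. Adjacent transpositions connect all orders. Hence there are an order $o$ and two edges $e,f$, adjacent in $o$, whose exchange changes $T$.

Condition on $(R_g)_g$. The array $(U,V)$ has a positive density on $\mathcal L=\bigoplus_g\operatorname{range}(R_g)$. Each of $U_g$ and $V_g$ is a nonzero linear functional on the summand of $g$ and vanishes on the others. Let $\mathcal H\subset\mathcal L$ be the hyperplane $U_e=U_f$. It contains a nonempty relatively open set on which $U$ follows $o$ apart from this single tie.

Suppose that $\mathcal H$ differed from every hyperplane $V_g=V_{g'}$. Then some point of this open set would lie on none of them. Near that point $T(V)$ is constant, while $T(U)$ takes different values on the two sides of $\mathcal H$. This contradicts almost sure agreement.

Thus $U_e-U_f$ is a nonzero multiple of some $V_g-V_{g'}$ on $\mathcal L$. Comparing summands gives $\{g,g'\}=\{e,f\}$, and then $V_e=\gamma U_e$ and $V_f=\gamma U_f$ with a common $\gamma$.

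Put $\gamma_g=R_g^{AB}/R_g^{AA}$. We have shown that $V_e=\gamma_eU_e$ and $\gamma_e=\gamma_f$ almost surely. Exchangeability gives $\gamma_{12}=\gamma_{34}$. This is immediate if $e$ and $f$ are disjoint, and follows from $\gamma_{12}=\gamma_{13}=\gamma_{34}$ otherwise. Since $\gamma_{12}$ and $\gamma_{34}$ are independent, they equal a constant $\gamma$. Unit variances give $\gamma=\pm1$, and $\gamma=\lim\mathrm{CKA}\ge0$. Hence $\mathrm{CKA}\to1$.

For fixed $m$, each overlap score takes finitely many values. Its mean thus tends to one exactly when the corresponding observable agrees with probability tending to one. ∎

### C.2 Proof of Proposition 1

*Without (A1).* Let $X$ be uniform on $S^{d-1}$ and $Y=X^{\otimes3}$. Then $\langle Y,Y'\rangle=\langle X,X'\rangle^3$, so all orders agree, while $\mathrm{CKA}\to3/\sqrt{15}$. Expanding the cubic kernel in harmonics of degrees one and three gives $\|C_B\|_{\rm op}=O(d^{-2})$. Also $\|C_B\|_F^2\sim15d^{-3}$, so (A2) holds. The limiting similarities have no atom, so (A3) holds.

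*Without (A2).* Take the same pair with $d=3$ fixed. It is bounded and hence satisfies (A1), and $\mathrm{CKA}=\sqrt{21}/5$.

*Without (A3).* Let $Z$ and $Z'$ be independent and uniform on $S^{d-1}$ and $S^{d^2-1}$. According to an independent fair coin, set
$$X=(Z,0),\ \ Y=(Z,0,0)\qquad\text{or}\qquad X=(0,Z),\ \ Y=(0,Z,Z')/\sqrt2.$$
Condition (A1) holds with $\kappa=\sqrt2$, and so does (A2). Similarities across the two clusters vanish in both models. Within the second cluster, model B halves them up to a negligible error. Each anchor therefore has the same ranking in both models with probability tending to one, whereas $\mathrm{CKA}\to3/\sqrt{10}$. ∎

### C.3 Proof of Theorem 4

We work with the limit array. Given $(\rho_{ij})$, the pairs $(U_{1j},V_{1j})$ are independent standard Gaussian pairs with correlations $\rho_{1j}$. Each of the two rows is thus i.i.d. standard normal and independent of $(\rho_{ij})$.

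For $\rho>-1$, the minimum of such a pair has density $2\phi(x)\bar\Phi(\alpha x)$, where $\phi$ is the normal density and $\alpha=((1-\rho)/(1+\rho))^{1/2}$. Hence
$$g_p(\rho)=\mathbb E[2\bar\Phi(\alpha U)\mid U>t_p].\tag{4}$$
This shows that $g_p(\rho)$ is nondecreasing in $p$. As $p\to0$, it also gives $g_p(\rho)=p^{\alpha^2+o(1)}$, and $g_p(1)=1$. These facts about monotonicity and the limit extend to $\rho=-1$, where $g_p=(2p-1)_+/p$.

Plackett's identity gives
$$p\,g_p'(\rho)=\frac{e^{-t_p^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}>0.$$
The derivative of this expression has the sign of $t_p^2(1-\rho)+\rho(1+\rho)$. That is nonnegative on $[-1,1]$ once $t_p^2\ge3-2\sqrt2$, which holds for $p\le1/3$. In this range $g_p$ is convex, with $g_p(-1)=0$ and $g_p(1)=1$, so
$$g_p(\rho)\le(1+\rho)/2.\tag{5}$$

*Part 1.* Let $\mathcal S_A=\{j:U_{1j}>t_p\}$, and define $\mathcal S_B$ likewise. Then $\mathbb E|\mathcal S_A\cap\mathcal S_B|=k\bar s(p)$. The sets $\mathcal S_A$ and $\mathcal N_A$ are nested, and $|\mathcal S_A|$ is binomial with mean $k$. Both $\mathbb E|\mathcal N_A\setminus\mathcal S_A|$ and $\mathbb E|\mathcal S_A\setminus\mathcal N_A|$ are therefore at most $\sqrt k/2$. The same holds for B, which gives the bound. The other claims follow from (4).

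*Part 2.* We have $p\,s^\infty_{k,m}=\mathbb P(2\in\mathcal N_A\cap\mathcal N_B)$. Suppose that $U_{12}$ and $V_{12}$ both exceed $t_{p/4}$. Sample 2 then misses $\mathcal N_A$ only if $k$ other entries of the row exceed $t_{p/4}$. This has conditional probability at most $1/4$ by Markov's inequality, and likewise for B. Thus $s^\infty_{k,m}\ge\bar s(p/4)/8$.

Next let $\ell=24\log m$, with $m$ so large that $\ell p<1$. By the Chernoff bound, each row has at least $k$ entries above $t_{\ell p}$ except with probability $m^{-3}$. Thus $s^\infty_{k,m}\le\ell\,\bar s(\ell p)+2m^{-2}$.

Finally, $\rho_*\ge c\ge0$, and for small $\eta>0$,
$$\nu((\rho_*-\eta,1])\,g_q(\rho_*-\eta)\le\bar s(q)\le g_q(\rho_*).$$
Hence $\bar s(q)=q^{(1-\rho_*)/(1+\rho_*)+o(1)}$ as $q\to0$. The exponent is at most one, and the claim follows.

*Part 3.* The two bounds are Jensen's inequality and (5). For attainment, take $q\in[c,1]$. Let $G_1,G_2$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $G_3=\sqrt q\,G_1+\sqrt{1-q}\,G_2$. Let $\sigma$ be an independent sign with $(\mathbb E\sigma)^2=c/q$, where $0/0=0$. Set $X=G_1/|G_1|$ and $Y=\sigma G_3/|G_3|$.

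By the central limit theorem, the limit of $(U_{12},V_{12})$ is the Gaussian mixture with weights $(1\pm c/q)/2$ at the correlations $\pm q$. Its CKA is $c$. As $q$ runs from $c$ to $1$, the value $\bar s(p)$ moves continuously from $g_p(c)$ to $(1+c)/2$.

*Part 4.* Let $\tau_A$ and $\tau_B$ be the $k$th largest entries of the two rows among $j\ge3$. Then
$$p\,s^\infty_{k,m}=\mathbb P(U_{12}>\tau_A,\ V_{12}>\tau_B).$$
The function $(x,y)\mapsto\mathbb P_\rho(U>x,V>y)$ is symmetric, and it is log-concave by Prékopa's theorem. It is thus at most its value at the midpoint $x=y$. For $x,y\ge t_{1/3}$, inequality (5) and the convexity of $\bar\Phi$ on $[0,\infty)$ give
$$\mathbb P_\rho(U>x,V>y)\le\frac{1+\rho}2\cdot\frac{\bar\Phi(x)+\bar\Phi(y)}2.$$
Each threshold is independent of $\rho_{12}$ and satisfies $\mathbb E\bar\Phi(\tau_a)=p$. Hoeffding's inequality gives $\mathbb P(\tau_a<t_{1/3})\le e^{-(m-2)/72}$. Therefore
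$$p\,s^\infty_{k,m}\le p(1+c)/2+2e^{-(m-2)/72}.\qquad∎$$

### C.4 Proof of Theorem 5

The last claim holds because $g_p$ is nondecreasing in $\rho$ and at most one.

For the first claim, write $\rho=\langle h(W_1),h(W_2)\rangle$ before the limit. This variable converges in law to $\nu$, and $(|\rho|-1)_+\to0$ in $L^1$. Fix a small $\eta>0$.

*A bounded partition.* The operator $\mathbb E\,h\otimes h$ has trace at most $b^4$. Let $\Pi$ project onto its eigenvalues above $\eta'$, so that $\Pi$ has rank at most $b^4/\eta'$. Then
$$\mathbb E\big(\rho-\langle\Pi h(W_1),\Pi h(W_2)\rangle\big)^2\le\eta'b^4.$$
Partition the samples according to $\Pi h$ into cells of diameter at most $\eta'$. Let $h_K=\mathbb E[h\mid K]$ for each cell $K$. The step function equal to $\bar\rho=\langle h_K,h_{K'}\rangle$ on $K\times K'$ is the best $L^2$ approximation of $\rho$ on this partition. For small $\eta'$, we obtain $\mathbb E(\rho-\bar\rho)^2\le\eta^3$, with a number $n_0$ of cells bounded in terms of $\eta$ and $\kappa$.

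*Choice of the event.* Discard the cells of probability below $\eta/n_0$. Each remaining cell satisfies
$$|h_K|^2=\mathbb E[\rho\mid K\times K]\le1+o(1).$$
By Chebyshev's inequality, with probability at least $\delta-3\eta-o(1)$ both samples lie in remaining cells and $\bar\rho\ge\rho_0-2\eta$. By averaging, there is a remaining cell $K_0$ such that the union $E$ of the cells with $\langle h_K,h_{K_0}\rangle\ge\rho_0-2\eta$ has at least this probability. Then $|\mathbb E[h\mid E]|\ge\rho_0-2\eta-o(1)$, and so
$$\mathbb E[\rho\mid E\times E]\ge(\rho_0-2\eta)^2-o(1).$$

*Its CKA.* Conditioned on $E\times E$, Theorem 2 gives $\mathbb EU_{12}V_{12}=\mathbb E[\rho\mid E\times E]+o(1)$ and $\mathbb EU_{12}^2,\mathbb EV_{12}^2\to1$. These three moments are the normalized squared Frobenius norms of the conditional second-moment matrices. Recentering is negligible, because
$$|\mathbb E[X\mid E]|^2\le\|C_A\|_{\rm op}/\mathbb P(E)=o(\|C_A\|_F),$$
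and likewise for $Y$. Thus $\mathrm{CKA}(E)\ge(\rho_0-2\eta)^2-o(1)$. Let $\eta\to0$ slowly along the sequence. ∎

### C.5 Proof of Theorem 6

Let $J$ be uniform in $\mathcal N_A$, and put $u=\langle X_1,X_J\rangle$ and $v=\langle Y_1,Y_J\rangle$. In Steps 1 to 5 we assume $L=O(d)$. Then $\chi_a^2\asymp L/d_a$, and $\chi_a$ stays bounded away from one.

**Step 1: $u/\chi_A\to1$ in every $L^q$.** Let $F(x)=\mathbb P(\langle X_1,X_2\rangle>x)$. The variable $F(u)$ is one of the $k$ smallest of $m-1$ uniform variables, so $\mathbb EF(u)\le p$. Markov's inequality and a union bound give
$$\mathbb P(u<x)\le p/F(x),\qquad\mathbb P(u>x)\le F(x)/p,\qquad\mathbb P(|u|>x)\le2F(x)/p.\tag{6}$$
The standard cap estimate is $F(x)=(1-x^2)^{(1+o(1))d_A/2}$, valid when $x>0$, $d_Ax^2\to\infty$ and $x$ stays bounded away from one. For small $\eta>0$, convexity of $-\log(1-y)$ then yields
$$F((1+\eta)\chi_A)\le p^{(1+\eta)^2+o(1)},\qquad F((1-\eta)\chi_A)\ge p^{(1-\eta)^2+o(1)}.$$
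With (6), this gives convergence in probability. The bound $F(x)\le e^{-d_Ax^2/2}$ and (6) give uniform integrability of all powers. The same statement holds for a random neighbor under model B.

**Step 2: harmonic expansion.** Let $P_l^a$ be the Gegenbauer polynomial of the sphere of model $a$, with $P_l^a(1)=1$. Let $N_l^a\sim d_a^l/l!$ be the dimension of the harmonics of degree $l$. We use the addition theorem, the Funk–Hecke formula, and Laplace's formula
$$P_l^a(x)=\mathbb E\big(x+i\sqrt{1-x^2}\,\xi_a\big)^l,\tag{7}$$
where $\xi_a$ is a coordinate of a uniform point on $S^{d_a-2}$ (Atkinson and Han, 2012).

For orthonormal bases $\varphi_{l,r}$ and $\psi_{j,r'}$ of the harmonics on the two spheres, set
$$w_{jl}=\frac1{N_j^B}\sum_{r,r'}\big(\mathbb E\,\varphi_{l,r}(X)\psi_{j,r'}(Y)\big)^2.$$
Bessel's inequality, applied on each side, gives
$$\sum_lw_{jl}\le1,\qquad w_{jl}\le\min\{1,N_l^A/N_j^B\}\le(N_l^A/N_j^B)^{1/2}.$$

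The index $J$ is chosen using only the $X_i$, and given the $X_i$ the $Y_i$ are independent. The law of $(X_1,X_J)$ is rotation invariant. Apply the Funk–Hecke formula to the functions $\mathbb E[\psi_{j,r'}(Y)\mid X]$ and sum over $r'$. This gives
$$\mathbb EP_j^B(v)=\sum_{l\ge0}\lambda_lw_{jl},\qquad\lambda_l=\mathbb EP_l^A(u).\tag{8}$$

**Step 3: moments of $z=v/\chi_B$.** Every moment norm of $\xi_a$ is $O(d_a^{-1/2})=o(\chi_a)$. The base in (7) has modulus at most one. By Step 1, for each fixed $j$,
$$\lambda_j=(1+o(1))\chi_A^j,\qquad\sup_{l\ge j}|\lambda_l|\le\mathbb E(u^2+\xi_A^2)^{j/2}=(1+o(1))\chi_A^j.\tag{9}$$
For $l<j$, we have
$$|\lambda_l|w_{jl}=O(\chi_A^ld_A^{l/2}d_B^{-j/2})=O(L^{l/2}d_B^{-j/2})=o(\chi_B^j).$$
By (7), the polynomial $z\mapsto P_j^B(\chi_Bz)/\chi_B^j$ has degree $j$, and its coefficients converge to those of $z^j$. Induction on $j$ in (8) now gives
$$\mathbb Ez^j=\chi_B^{-j}\sum_{l\ge j}\lambda_lw_{jl}+o(1).\tag{10}$$

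Since $\chi_A\le\chi_B$, (9) and (10) give $|\mathbb Ez^j|\le1+o(1)$. Every limit law of $z$ is therefore supported on $[-1,1]$.

The event $J\in\mathcal N_B$ has probability $s_{k,m}$. By Step 1 for model B, $\mathbb P(J\in\mathcal N_B,\ |z-1|>\eta)\to0$ for each $\eta>0$. Thus, along any subsequence on which $z$ converges in law and $s_{k,m}$ converges,
$$\text{the limit law of }z\text{ has mass at least }\lim s_{k,m}\text{ at }1.\tag{11}$$

**Step 4: proof of part 1.** If $L=o(d)$, then $\chi_a\sim(2L/d_a)^{1/2}\to0$. By (9), the terms with $l>j$ in (10) contribute $o(1)$. Hence
$$\mathbb Ez^j=(d_B/d_A)^{j/2}w_{jj}+o(1).$$
For two independent samples, the addition theorem gives
$$\Big(\frac{N_j^B}{N_j^A}\Big)^{1/2}w_{jj}=\mathbb E\Big[\sqrt{N_j^A}\,P_j^A\big(U_{12}/\sqrt{d_A}\big)\,\sqrt{N_j^B}\,P_j^B\big(V_{12}/\sqrt{d_B}\big)\Big].$$
By (7), both polynomials converge to the $j$th orthonormal Hermite polynomial. By Theorem 2 and Mehler's formula, the right side tends to $\int\rho^jd\nu$.

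All moments of $z$ thus converge to those of the compactly supported measure $\nu$, so $z$ converges in law to $\nu$. Step 1 shows that $V_{1J}/U_{1J}-z\to0$ in probability. By (11), $\nu(\{1\})\ge\delta$, and Theorem 5 with $\rho_0=1$ provides the events $E$.

**Step 5: proof of part 2.** Put $\beta=(d_B/d_A)^{1/2}$, $\gamma=\chi_A/\chi_B$ and $w=w_{11}=d_A\|C_{AB}\|_F^2$. Then $\mathrm{CKA}=\beta w$. The support bound and (11) give the first inequality below, and (9) and (10) give the second:
$$2s_{k,m}-1-o(1)\le\mathbb Ez\le\gamma\big(w+\chi_A(1-w)\big)+o(1).$$
Rearranging,
$$(1-\gamma)+\gamma(1-w)(1-\chi_A)\le2(1-s_{k,m})+o(1).\tag{12}$$

Let $f(y)=(1-e^{-y^2})^{1/2}$ and $x=(2L/d_B)^{1/2}$, so that $\chi_B=f(x)$ and $\chi_A=f(\beta x)$. For $0<y\le x$,
$$1\ge\frac{yf'(y)}{f(y)}=\frac{y^2}{e^{y^2}-1}\ge e^{-x^2}\ge1-\chi_B.$$
Integration gives
$$\beta\le\gamma\le\beta^{1-\chi_B}\le1-(1-\chi_B)(1-\beta).$$
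The left side of (12) is therefore at least
$$(1-\chi_B)\big(1-\beta+\beta(1-w)\big)=(1-\chi_B)(1-\mathrm{CKA}).$$

**Step 6: proof of part 3.** Let $x^{(1)},\dots,x^{(d)}$ be the coordinates of $X$, let $\sigma=\operatorname{sign}x^{(1)}$, and put
$$Y=(x^{(1)},\sigma x^{(2)},\dots,\sigma x^{(d)}).$$
Then $Y$ is uniform on the sphere. The only nonzero entry of $C_{AB}$ is its first diagonal entry $1/d$, so $\mathrm{CKA}=1/d$.

The two models give the same similarities to samples with equal $\sigma$. Among the samples that share the sign of sample 1, the sets $\mathcal N_A$ and $\mathcal N_B$ are therefore initial segments of one ranking.

Let $\theta=\arccos u$. By rotation invariance, the expected fraction of neighbors with the opposite sign is $\mathbb E\theta/\pi$ in each model. Hence $s_{k,m}\ge1-2\,\mathbb E\theta/\pi$.

A cap of fixed angle $\theta_0$ has measure at least $e^{-C(\theta_0)d}$. The first bound of (6) holds for all $L$ and gives $\mathbb P(\theta>\theta_0)\le e^{-L+C(\theta_0)d}\to0$. Thus $s_{k,m}\to1$. ∎

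## Appendix D Limitations and Open Problems

**Scope of the Assumptions.** Our conclusions about model pairs are asymptotic and concern centered features at a fixed layer. Pretrained features can have a few dominant directions, against (A2), or heavy tails, against (A1). Proposition 1 shows that the conclusion of Theorem 3 can then fail. Theorem 3 also gives no explicit rate without homogeneity.

**Growing Evaluation Sets.** Theorem 6 requires uniform marginals. It remains open whether its first part extends to anisotropic features, and whether partial overlap forces an aligned subpopulation when $\log(m/k)$ is proportional to $d$.

**Fixed Dimension.** The conjecture of Shi et al. (2026) on scale classes lets $m\to\infty$ on a fixed manifold. That regime lies beyond the threshold of Theorem 6, and we do not address it.
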